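# The Exact Approximation Ratio of the Finite-Horizon Gittins Index Strategy for Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

I show that the Bayesian regret of the finite-horizon Gittins index strategy is at most $2n/(n+1)$ times that of the Bayesian optimal strategy. This holds for every horizon $n$, number of arms, noise model and product prior, and the factor is exact for every $n$. It is a special case of a formula for the worst-case ratio under any log-concave discounting, which equals one precisely when the discounting is geometric. I also determine the exact cost of a mis-specified prior for the geometric index, which does not depend on the number of arms, and the exact cost of not knowing the horizon, which is a factor of $e$.

## 1 Introduction

The Bayesian optimal strategy for a multi-armed bandit solves a dynamic program whose size grows exponentially with the number of arms. Gittins (1979) removed this difficulty for geometrically discounted rewards by showing that it is optimal to attach an index to each arm and play the largest. The index is equally well defined for a fixed horizon, where it goes back to Bradt et al. (1956), but there the index strategy is not optimal. This article determines exactly how far from optimal it can be.

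There are $d\ge2$ arms. Arm $i$ has a parameter $\theta_i$ and its $k$th pull returns a reward $Y_{i,k}$. Given the parameters the rewards are independent, and those of arm $i$ have a common law determined by $\theta_i$, with mean $\mu_i$. The parameters are drawn from a prior $Q$, which is a product measure unless stated otherwise. I assume only that the parameter spaces are standard Borel and that $\mathbb E|\mu_i|<\infty$.

A strategy $\pi$ chooses arm $I_t$ in round $t$ and may randomise. With $\mu^*=\max_i\mu_i$, its expected regret in round $t$ is $r_t=\mathbb E[\mu^*-\mu_{I_t}]$. A *discount sequence* is a summable sequence $1=D_1\ge D_2\ge\dots\ge0$. The Bayesian regret and its optimal value are
$$BR^\pi(D)=\sum_{t\ge1}D_t\,r_t,\qquad BR^*(D)=\inf_\pi BR^\pi(D).\tag{1}$$
I write $BR^\pi(n)$ when $D_t=\mathbb 1\{t\le n\}$ and $BR^\pi(\beta)$ when $D_t=\beta^{t-1}$. The sequence is *log-concave* if $D_t^2\ge D_{t-1}D_{t+1}$. Both examples have this property. So does $D_t=\mathbb P\{H\ge t\}$ for any random horizon $H$ with non-decreasing hazard rate.

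The Gittins index of arm $i$ in round $t$ is
$$\gamma_i(t)=\sup_{\tau\ge1}\frac{\mathbb E[\mu_i\,(D_t+\dots+D_{t+\tau-1})]}{\mathbb E[D_t+\dots+D_{t+\tau-1}]}.\tag{2}$$
The expectations are under the current posterior, and $\tau\le\infty$ is a stopping time for the future rewards of that arm alone.

For a fixed horizon this is the index studied by Lattimore (2016). He proved logarithmic frequentist regret for Gaussian noise and priors, and found the strategy very close to Bayesian optimal in two-armed experiments.

Existing comparisons with the optimal strategy are mostly of two kinds. Asymptotic results, starting with Lai (1987), fix the number of arms and require a regular model. Approximation algorithms (Goel et al., 2009; Guha and Munagala, 2013) apply to general priors, but guarantee a fraction of the optimal *reward*, which permits linear regret. Closest in spirit is the work of Guha and Munagala (2014). They proved that in two special cases Thompson sampling is within a factor of two of optimal for the *number* of suboptimal pulls. I know of no earlier constant-factor guarantee for (1) itself. Appendix E lists further related work.

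The contributions are as follows.

**Contribution 1** (Sections 2 and 3). The exact worst-case ratio of the Gittins index strategy. For every log-concave discount sequence,
$$\sup\frac{BR^{\rm Gittins}(D)}{BR^*(D)}=\rho(D):=\frac{\big(\sum_tD_t\big)^2}{\sum_t tD_t},$$
where the supremum is over all numbers of arms, noise models and product priors. For a fixed horizon $\rho=2n/(n+1)$. For geometric discounting $\rho=1$, which is Gittins' theorem for this model. The proof also gives a formula for $BR^*(D)$ that involves only one-armed problems and is accurate to a factor of two.

**Contribution 2** (Section 3). A refinement showing that the ratio tends to one whenever $BR^*(n)$ is slowly varying. No regularity of the prior or the noise is needed.

**Contribution 3** (Section 4). A stable form of Gittins' theorem. If the true conditional density of each parameter differs from the assumed one by a factor that varies by at most $\alpha$, then the geometric index strategy loses at most a factor of $\alpha^2$, and this is sharp. The arms may be dependent and the number of arms does not enter. A variant of the strategy is within a factor of $\alpha^2e/(e-1)$ for a fixed horizon.

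**Contribution 4** (Section 5). The worst-case benefit of knowing the horizon is exactly a factor of $e$.

The last two contributions address, for the Bayesian regret, questions raised by Lattimore (2016).

## 2 Bounds on the Optimal Regret

Fix a log-concave $D$ and let $N=\sup\{t:D_t>0\}$. For $t\le N$ define
$$\Gamma_t=\sum_{u\ge t}D_u,\qquad\Lambda_t=\sum_{u\ge t}\Gamma_u,\qquad m_t=\frac{\Gamma_t}{D_t},\qquad a_t=\frac{\Lambda_t}{\Gamma_t}.$$
For $t>N$ let $\Gamma_t=\Lambda_t=0$ and $m_t=a_t=1$. For a fixed horizon, $\Gamma_t=m_t=n-t+1$ and $a_t=(m_t+1)/2$.

Log-concavity makes $D_{t+k}/D_t$ non-increasing in $t$, so $m_t$ is non-increasing. Since $\Gamma_{t+1}/\Gamma_t=1-1/m_t$, the same is true of $\Gamma_{t+k}/\Gamma_t$, and hence of $a_t$.

Note that $\rho(D)=\Gamma_1^2/\Lambda_1=\Gamma_1/a_1$ and
$$\Lambda_1=\sum_tm_tD_t\le\Gamma_1^2\le\sum_t(2t-1)D_t<2\Lambda_1.$$
Thus $1\le\rho(D)<2$. Moreover $\rho(D)=1$ exactly when $m_t$ is constant, which is the geometric case.

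**Clocks.** A *clock* is a random positive integer $C$, independent of everything else, with $p=\mathbb P\{C=1\}>0$. Its *hazard* at $k$ is $\mathbb P\{C=k\mid C\ge k\}$. Let $F$ be its distribution function, with $F(\infty)=1$. For an arm with mean $\mu$ in any posterior state, define
$$V(x)=\sup_{\tau\ge1}\mathbb E[(\mu-x)F(\tau)].$$
This function is continuous and strictly decreasing. Its root is the *index of the arm for that clock*, and is at least $\mathbb E\mu$.

The *residual clock* is $C-1$ conditioned on $C>1$. Let $V'$ be the corresponding function for the residual clock after one observation. The Bellman equation is
$$V(x)=p\,(\mathbb E\mu-x)+(1-p)\,\mathbb E[V'(x)^+],\tag{3}$$
where the last term is absent if $p=1$.

Iterating (3) shows that $V(x)$ is attained by stopping at the first time $k\ge1$ at which the current index, for the current residual clock, is at most $x$, or at which $F(k)=1$. The remainder after $k$ iterations is at most $\mathbb P\{C>k\}\mathbb E|\mu-x|$ and so vanishes.

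The index (2) is the index for the clock distribution
$$F_t(k)=(D_t+\dots+D_{t+k-1})/\Gamma_t.$$
This clock has hazard $1/m_{t+k-1}$ at $k$, and its residual has distribution $F_{t+1}$.

**The clock game.** Give each arm its own hidden clock $C_i$. Play ends as soon as some arm $A$ has been pulled $C_A$ times, and that arm is *selected*. The *loss* of a strategy is $\mathbb E[\mu^*-\mu_A]$, and $\psi$ denotes the infimum of the loss over all strategies.

If $T_j(s)$ counts the pulls of arm $j$ in the first $s$ rounds, then the loss equals
$$\mathbb E\sum_{s\ge1}w_s(\mu^*-\mu_{I_s}),\qquad w_s=f_{I_s}(T_{I_s}(s))\prod_{j\ne I_s}\bar F_j(T_j(s)),\tag{4}$$
where $f_j(k)=\mathbb P\{C_j=k\}$ and $\bar F_j(k)=\mathbb P\{C_j>k\}$.

**Theorem 1.** *Suppose every clock has hazard at most $1/m_k$ at $k$, for all $k$. Then $\Gamma_1\psi\le BR^*(D)$. This holds even if the arms are dependent.*

**Proof.** Follow any strategy $\pi$ in the clock game. Given that round $t$ is reached, the game ends there with some probability $p\le1/m_t$, because the chosen arm has been pulled at most $t$ times. If the game does not end, sound a private alarm with probability $(1/m_t-p)/(1-p)$. After an alarm, keep playing the current arm until it is selected.

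Let $S$ be the first round in which the game ends or the alarm sounds. Its hazard is $1/m_t$ whatever the means and observations. So $S$ is independent of the uninterrupted run of $\pi$, and $\mathbb P\{S=t\}=D_t/\Gamma_1$. The selected arm is $I_S$, and the loss is $BR^\pi(D)/\Gamma_1$. ∎

The clock game is useful because it can be solved exactly. The next lemma is the product formula of Whittle (1980), adapted to general clocks. Its proof is in Appendix A.

**Lemma 2.** *There are independent random variables $\kappa_i$ with $\mathbb E\max\{\kappa_i,x\}=x+V_i(x)^+$ for all $x$, and*
$$\psi=\mathbb E\max_i\mu_i-\mathbb E\max_i\kappa_i.$$
*If arm $i$ has the largest index and $p_i=\mathbb P\{C_i=1\}$, then*
$$\psi=p_i\,\mathbb E[\mu^*-\mu_i]+(1-p_i)\,\mathbb E\psi',$$
*where $\psi'$ is the optimal loss after arm $i$ has been observed once and given its residual clock.*

In the bandit problem every arm loses time in each round, while in the clock game only the played arm does. The next lemma bounds the effect of this difference by a factor that does not depend on $d$.

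**Lemma 3.** *Fix a posterior and $t<N$. Let $\psi_{t+1}$ be the optimal loss when all clocks have distribution $F_{t+1}$. Let $\psi'$ be the optimal loss when each clock has distribution $F_t$ or $F_{t+1}$. Then $m_{t+1}\psi_{t+1}\le m_t\psi'$.*

**Proof.** Replacing $F_t$ by $F_{t+1}$ does not increase any survival probability, since $\Gamma_{t+1+k}/\Gamma_{t+1}\le\Gamma_{t+k}/\Gamma_t$. It multiplies each point probability by at most $m_t/m_{t+1}\ge1$, since
$$\frac{D_{t+k}}{\Gamma_{t+1}}=\frac1{m_{t+1}}\frac{D_{t+k}}{D_{t+1}}\le\frac1{m_{t+1}}\frac{D_{t+k-1}}{D_t}=\frac{m_t}{m_{t+1}}\cdot\frac{D_{t+k-1}}{\Gamma_t}.$$
Each weight in (4) contains exactly one point probability, and $\mu^*-\mu_{I_s}\ge0$. So the loss of every strategy is multiplied by at most $m_t/m_{t+1}$. ∎

## 3 Regret Bounds for the Gittins Index Strategy

> **Algorithm 1 (Gittins index strategy).** In each round $t\le N$ choose $I_t\in\arg\max_i\gamma_i(t)$, breaking ties arbitrarily.

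**Theorem 4.** *Let $D$ be log-concave and let $\psi$ be the optimal loss when all clocks have distribution $F_1$. For every product prior,*
$$\Gamma_1\psi\;\le\;BR^*(D)\;\le\;BR^{\rm Gittins}(D)\;\le\;\rho(D)\,\Gamma_1\psi.$$
*Conversely, for every $c<\rho(D)$ there is a two-armed problem with rewards in $[0,1]$ for which $BR^{\rm Gittins}(D)>c\,BR^*(D)$.*

**Corollary 5.** *For every product prior and all integers $0\le s<n$,*
$$BR^{\rm Gittins}(n)\le\frac{2n}{n-s+1}\,BR^*(n)-BR^*(s).$$
*In particular, if $BR^*(\lfloor\varepsilon n\rfloor)/BR^*(n)\to1$ for every $\varepsilon\in(0,1)$, then $BR^{\rm Gittins}(n)/BR^*(n)\to1$.*

So Algorithm 1 inherits, up to a factor of two, every Bayesian regret bound for product priors that is proved for any other algorithm. For example, with rewards in $[0,1]$ the bound of $49\sqrt{dn}$ for MOSS (Audibert and Bubeck, 2009) gives $BR^{\rm Gittins}(n)\le98\sqrt{dn}$ for every product prior.

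Neither UCB nor Thompson sampling has a bounded ratio. Take one arm with known mean $0$ and another with mean equally likely to be $\varepsilon$ or $-1$. The optimal regret is at most $n\varepsilon/2$, while both algorithms pay a constant.

The upper bound rests on three lemmas, in which $r_t$ is the regret of Algorithm 1 in round $t$. Their proofs use only the independence of the pairs $(\mu_i,(Y_{i,k})_k)$ across arms.

**Lemma 6.** *The index of an arm does not increase while that arm is not played.*

**Proof.** Let $t<N$ and $C\sim F_t$. The hazards of $F_t$ are at most those of $F_{t+1}$. So there is an independent alarm time $C^\circ\le\infty$ with $\min\{C,C^\circ\}\sim F_{t+1}$.

Given a stopping time $\tau$, let $\tau'=\infty$ if $C^\circ\le\tau$ and $\tau'=\tau$ otherwise. Conditionally on $C^\circ$ this is a stopping time, and
$$\{C\le\tau'\}=\{\min\{C,C^\circ\}\le\tau\}.$$
Therefore $\mathbb E[(\mu-x)F_t(\tau')]=\mathbb E[(\mu-x)F_{t+1}(\tau)]$. Hence the function $V$ for $F_t$ dominates the one for $F_{t+1}$, and its root is at least as large. ∎

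The next lemma says that Algorithm 1 never gains by committing to its current arm.

**Lemma 7.** *Let $B_t=\sum_{u\ge t}D_ur_u$. Then $B_t\le\Gamma_tr_t$ for all $t\le N$.*

**Proof.** Condition on the past and on $j=I_t$. It suffices to show that
$$\mathbb E\sum_{u\ge t}D_u(\mu_{I_u}-\mu_j)\ge0.$$

Divide the rounds from $t$ onwards into blocks. Suppose a block starts in round $u$, and let $i=I_u$ and $x=\gamma_i(u)$. Its length $\tau$ is the first $k\ge1$ such that either $u+k>N$, or arm $i$ has index at most $x$ in round $u+k$ after $k$ further pulls.

By Lemma 6 the other indices stay at most $x$, so the algorithm does play arm $i$ throughout the block. The total discount in the block is $\Gamma_uF_u(\tau)$.

Now condition on the history at the start of the block. The stopping time $\tau$ attains $V(x)=0$, so $\mathbb E[\mu_iF_u(\tau)]=x\,\mathbb E[F_u(\tau)]$. If $i\ne j$, then $\tau$ is independent of $\mu_j$ and $\mathbb E\mu_j\le\gamma_j(u)\le x$. Hence
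$$\mathbb E[(\mu_i-\mu_j)F_u(\tau)]\ge0,$$
which also holds trivially if $i=j$. Summing over blocks completes the proof. ∎

**Lemma 8.** $\displaystyle\sum_{t}\Gamma_tr_t\le\Gamma_1^2\psi$.

**Proof.** Consider the clock game that starts from the posterior of Algorithm 1 at the beginning of round $t$, with fresh clocks of distribution $F_t$ on all arms. Let $z_t\ge0$ be the expectation of its optimal loss, so that $z_1=\psi$.

Arm $I_t$ has the largest index in this game. After it is pulled, its clock has distribution $F_{t+1}$ and the others still have distribution $F_t$. By Lemmas 2 and 3,
$$z_t\ge\frac{r_t}{m_t}+\frac{\Gamma_{t+1}}{\Gamma_t}\cdot\frac{m_{t+1}}{m_t}\,z_{t+1},$$
where the last term is absent if $t=N$. Multiplying by $m_t\Gamma_t$ gives
$$\Gamma_tr_t\le m_t\Gamma_tz_t-m_{t+1}\Gamma_{t+1}z_{t+1}.$$
Sum over $t$ and use $m_1=\Gamma_1$. ∎

**Proof of Theorem 4.** The first inequality is Theorem 1 and the second is trivial.

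*Upper bound.* By Lemma 7 and $a_t\ge a_{t+1}$,
$$\begin{aligned}a_tB_t-a_{t+1}B_{t+1}&=(a_t-a_{t+1})B_t+a_{t+1}D_tr_t\\&\le(a_t\Gamma_t-a_{t+1}\Gamma_{t+1})\,r_t=\Gamma_tr_t.\end{aligned}$$
Since $a_tB_t\to0$, summation gives
$$a_{s+1}B_{s+1}\le\sum_{t>s}\Gamma_tr_t\qquad(s\ge0).\tag{5}$$
Taking $s=0$ and applying Lemma 8,
$$BR^{\rm Gittins}(D)=B_1\le\Gamma_1^2\psi/a_1=\rho(D)\Gamma_1\psi.$$

*Lower bound.* I first allow the observations of arm 1 to be an arbitrary sequence of signals. Appendix B replaces them by independent, identically distributed rewards.

Let $L\in\mathbb N\cup\{\infty\}$ satisfy $\mathbb P\{L\ge t\}=a_t/a_1$, and let $a_\infty=\lim_ta_t\ge1$. Define
$$\mu_1=-\mathbb 1\{L=\infty\}/a_\infty,\qquad Y_{1,k}=\mathbb 1\{L\le k\}.$$
Then $-1\le\mu_1\le0$ and $\mathbb E\mu_1=-1/a_1$. For a small $\eta>0$, let $\mu_2=-(1+\eta)/\eta$ with probability $\eta$ and $\mu_2=0$ otherwise. Arm 2 returns its mean without noise.

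While arm 2 is unplayed, $\mu_2\le0$ and $D_t/\Gamma_t\le F_t(\tau)\le1$ imply
$$\gamma_2(t)\le-(1+\eta)D_t/\Gamma_t.\tag{6}$$

Suppose only arm 1 has been played before round $t$. If the signal has appeared, then $\gamma_1(t)=0$. Otherwise $L\ge t$. In that case take $\tau=\infty$ if the next pull shows the signal, and $\tau=1$ if it does not. Under the posterior,
$$\mathbb E[\mu_1F_t(\tau)]=-\frac{D_t}{a_t\Gamma_t}=-\frac{D_t}{\Lambda_t},\qquad\mathbb E[F_t(\tau)]=1-\frac{a_{t+1}\Gamma_{t+1}}{a_t\Gamma_t}=\frac{\Gamma_t}{\Lambda_t}.\tag{7}$$
So $\gamma_1(t)\ge-D_t/\Gamma_t>\gamma_2(t)$, and Algorithm 1 always plays arm 1.

Since $-\eta\le\mathbb E\mu^*\le0$, we have $r_t\ge1/a_1-\eta$ in every round, and
$$BR^{\rm Gittins}(D)\ge\rho(D)-\eta\Gamma_1.$$
The strategy that pulls arm 2 first, stays there if $\mu_2=0$ and otherwise moves to arm 1 has regret at most $1+\eta+\eta\Gamma_1$. Now let $\eta\to0$. ∎

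**Proof of Corollary 5.** Let $R=r_1+\dots+r_s\ge BR^*(s)$. Here $a_{s+1}=(n-s+1)/2$, and $\Gamma_t\ge n-s+1$ for $t\le s$. By (5), Lemma 8 and Theorem 1,
$$\tfrac12(n-s+1)B_{s+1}\le n\,BR^*(n)-(n-s+1)R.$$
The inequality follows because $BR^{\rm Gittins}(n)=R+B_{s+1}$. Under the stated condition, taking $s=\lfloor\varepsilon n\rfloor$ bounds the limit superior of the ratio by $2/(1-\varepsilon)-1$ for every $\varepsilon$. ∎

## 4 Mis-specified and Dependent Priors

Suppose the indices are computed from a product prior $\hat Q$, while the regret is measured under a true prior $Q$ that need not be a product. Say that $Q$ is *$\alpha$-close* to $\hat Q$ if it has a density $h$ with respect to $\hat Q$ such that
$$h(\theta)\le\alpha\,h(\theta')\quad\text{whenever $\theta$ and $\theta'$ differ in one coordinate.}$$
This allows an error in the prior of every arm at once. It also allows Markov random fields in which each arm has bounded total interaction. The density may vary by a factor of $\alpha^d$, which is what a direct change of measure would lose.

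**Theorem 9.** *Let $\beta\in[0,1)$ and let $Q$ be $\alpha$-close to $\hat Q$. The geometric Gittins index strategy computed from $\hat Q$ satisfies*
$$BR_Q^{\rm Gittins}(\beta)\le\alpha^2\,BR_Q^*(\beta).$$
*The factor $\alpha^2$ cannot be improved.*

Give every arm a geometric clock with hazard $1-\beta$. The loss of any strategy $\pi$ in the clock game is then $(1-\beta)BR^\pi(\beta)$.

Run the Gittins strategy and $\pi$ with the same parameters, reward sequences and clocks, and let $A$ and $A'$ be the arms that they select. Gittins' theorem says that $\mu_A-\mu_{A'}$ has non-negative mean under $\hat Q$. The following lemma, proved in Appendix C, shows that this holds separately for each pair of arms.

**Lemma 10.** *For every $\pi$ and all $i\ne j$,*
$$\mathbb E_{\hat Q}\big[(\mu_i-\mu_j)\mathbb 1\{A=i,A'=j\}\,\big|\,(\theta_l)_{l\ne i,j}\big]\ge0.$$

**Proof of Theorem 9.** Fix $i\ne j$ and let $G=\{A=i,A'=j\}$. Let $\underline h$ be the essential infimum of $h$ over $(\theta_i,\theta_j)$, so that $\underline h\le h\le\alpha^2\underline h$. Since $\underline h$ depends only on the other parameters, Lemma 10 gives
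$$\begin{aligned}\mathbb E_Q[(\mu_j-\mu_i)^+\mathbb 1_G]&\le\alpha^2\,\mathbb E_{\hat Q}[\underline h\,(\mu_j-\mu_i)^+\mathbb 1_G]\\&\le\alpha^2\,\mathbb E_{\hat Q}[\underline h\,(\mu_i-\mu_j)^+\mathbb 1_G]\le\alpha^2\,\mathbb E_Q[(\mu_i-\mu_j)^+\mathbb 1_G].\end{aligned}$$
Summing over pairs,
$$\mathbb E_Q[\mu_{A'}-\mu_A]\le(\alpha^2-1)\,\mathbb E_Q[(\mu_A-\mu_{A'})^+]\le(\alpha^2-1)\,\mathbb E_Q[\mu^*-\mu_{A'}].$$
Adding $\mathbb E_Q[\mu^*-\mu_{A'}]$ to both sides proves the bound.

Sharpness holds already for $\beta=0$. Take two arms with means in $\{0,1\}$. Under $\hat Q$, let the odds of a mean of $1$ be $1+\eta$ for arm 1 and $1$ for arm 2. Under $Q$, divide the first odds by $\alpha$ and multiply the second by $\alpha$. The strategy plays arm 1, whose regret is $\alpha^2/(1+\eta)$ times that of arm 2. ∎

For a fixed horizon the geometric strategy can be combined with a random commitment time. Let $\beta=1-1/n$ and $q_t=\beta^{t-1}/(n(1-\beta^n))$ for $t\le n$. These weights are non-increasing and sum to one.

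> **Algorithm 2.** Draw $S\in\{1,\dots,n\}$ with $\mathbb P\{S\ge t\}=n(q_t+\dots+q_n)/(n-t+1)$. Follow the geometric Gittins index strategy up to round $S$, and play $I_S$ thereafter.

**Corollary 11.** *If $Q$ is $\alpha$-close to $\hat Q$, then Algorithm 2 computed from $\hat Q$ has Bayesian regret at most $\frac e{e-1}\alpha^2BR_Q^*(n)$.*

**Proof.** Let $r_t$ be the regret in round $t$ of the uninterrupted geometric strategy. In the regret of Algorithm 2 it has coefficient
$$\mathbb P\{S>t\}+(n-t+1)\mathbb P\{S=t\}=nq_t.$$
The regret is therefore at most $BR_Q^{\rm Gittins}(\beta)/(1-\beta^n)$. Geometric clocks with hazard $1/n$ satisfy the condition of Theorem 1 for the horizon $n$, so $BR_Q^*(\beta)\le BR_Q^*(n)$. Now apply Theorem 9 and $\beta^n\le1/e$. ∎

With a correct prior the factor is $e/(e-1)<1.59$. So for $n\ge4$, Algorithm 2 has a better worst case than Algorithm 1.

## 5 Unknown Horizon

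**Theorem 12.** *For every product prior and every $n_{\max}$ there is a single strategy $\pi$ with*
$$BR^\pi(n)\le e\,BR^*(n)\qquad\text{for all }n\le n_{\max}.$$
*Restarts of Algorithm 1 achieve the factor $2e$. If $BR^*(n)\to\infty$, then one may take $n_{\max}=\infty$. Conversely, for every $c<e$ there are a product prior and an $n_{\max}$ for which no strategy achieves the factor $c$.*

Both directions use the analysis of online bidding by Chrobak et al. (2008). The lower bound is proved in Appendix D.

**Proof of the upper bounds.** If $BR^*(1)=0$, then some arm is almost surely optimal and the claim is trivial. Otherwise, let $b(n)\ge BR^*(1)>0$ be the regret at horizon $n$ of either the optimal strategy or Algorithm 1.

Draw $U$ uniformly from $[0,1)$. For $k\in\mathbb Z$, let $n_k$ be the largest $n\le n_{\max}$ with $b(n)\le e^{k+U}$, or zero if there is none. In phase $k$, discard all data and run the strategy for horizon $n_k$.

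Fix $n$ and let $k$ be least with $e^{k+U}\ge b(n)$. Then $n_k\ge n$, so the regret up to round $n$ is at most
$$\sum_{l\le k}e^{l+U}=\frac e{e-1}\,e^{k+U}.$$
Since $k+U-\log b(n)$ is uniform on $[0,1)$, the expectation of this bound is $e\,b(n)$. ∎

## 6 Discussion

Outside geometric discounting the Gittins index strategy is not optimal, but for log-concave discounting it loses less than a factor of two in regret, and the worst-case factor is $\rho(D)$. Several questions remain.

**Particular priors and noise.** The example that attains $\rho(D)$ releases its information on a carefully chosen schedule. I do not know the worst-case ratio for Gaussian or Beta–Bernoulli models. The experiments of Lattimore (2016) suggest that it is much closer to one.

**Frequentist regret.** Every result here concerns an average over a prior. Theorem 9 holds simultaneously for many priors, but it gives no bound at a single parameter.

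**Mis-specification.** Section 4 covers the geometric index and Algorithm 2, but not Algorithm 1 with a fixed horizon. It also needs bounded density ratios, which excludes comparing two different Gaussian priors.

**Better approximations.** I do not know how far below $e/(e-1)$ an efficient strategy can bring the worst-case ratio of regrets.

## Appendix A. Proof of Lemma 2

For one arm with index $\gamma$, let
$$\phi(x)=x+V(x)^+=\sup_{\tau\ge0}\mathbb E[\mu F(\tau)+x(1-F(\tau))].$$
This function is convex with slopes in $[0,1]$, and it equals $x$ for $x\ge\gamma$. It also satisfies $\mathbb E\mu\le\phi(x)\le\mathbb E\max\{\mu,x\}$. Its right derivative is therefore the distribution function of an integrable variable $\kappa\le\gamma$, and $\phi(x)=\mathbb E\max\{\kappa,x\}$.

Let $W=\mathbb E\max_j\kappa_j$ with the $\kappa_j$ independent. Replacing them by the $\mu_j$ one at a time gives $W\le\mathbb E\mu^*$. Also $W\ge\mathbb E\kappa_1=\mathbb E\mu_1$. Hence $|W|\le\mathbb E\max_j|\mu_j|$.

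Let $\phi_i'$ and $W_i'$ denote $\phi_i$ and $W$ after arm $i$ is observed once and given its residual clock. By (3),
$$\phi_i(x)\ge x+V_i(x)=p_i\mathbb E\mu_i+(1-p_i)\mathbb E\phi_i'(x),$$
with equality when $x\le\gamma_i$. Substituting $x=\max_{j\ne i}\kappa_j$ and taking expectations gives
$$W\ge p_i\mathbb E\mu_i+(1-p_i)\mathbb EW_i'.\tag{8}$$
Equality holds if arm $i$ has the largest index, because $\kappa_j\le\gamma_j$ for all $j$.

Iterate (8) for $s$ rounds of any strategy. The remainder has absolute value at most $\mathbb P\{\sum_jC_j>s\}\,\mathbb E\max_j|\mu_j|$, which tends to zero. So $W\ge\mathbb E\mu_A$, with equality for the strategy that always plays the largest index for the current residual clocks.

Therefore $\psi=\mathbb E\mu^*-W$, and the recursion for $\psi$ is the case of equality in (8). ∎

## Appendix B. Completing the Proof of Theorem 4

It remains to produce the signal of arm 1 from independent, identically distributed rewards. Keep $L$, $\mu_1$ and arm 2 as before. Then (6) and the upper bound on $BR^*(D)$ are unchanged.

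Fix a finite $M\le N$ and a large prime $q$. Given $L$, draw a uniformly random subspace of $\mathbb F_q^M$ of dimension $\min\{L-1,M\}$. Each pull returns an independent uniform vector from this subspace. Say that the signal has appeared once the observed vectors are linearly dependent. With probability at least $1-M/q$, this signal agrees with $\mathbb 1\{L\le k\}$ for all $k\le M$.

*Before the signal.* By symmetry, all linearly independent histories of a given length yield the same joint posterior for $L$ and the next value of the signal. So for $t\le M$ the two expectations in (7) converge to the stated values as $q\to\infty$.

*After the signal.* The event that $L=\infty$ and the signal appears within $M$ pulls has probability at most $M/q$. By Markov's inequality, with probability $1-o(1)$ the posterior mean of arm 1 is at least $-o(1)$ in every round $t\le M$ that follows the signal.

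The comparison with (6) is strict. Hence Algorithm 1 plays arm 1 in all of the first $M$ rounds with probability $1-o(1)$.

Now encode the vectors by distinct real numbers. With probability $1-\zeta$, let the reward be the code of the vector. Otherwise let it be the constant, depending on the parameter, that makes the mean equal to $\mu_1$. As $\zeta\to0$ the finitely many posteriors above converge, so the same conclusion holds.

The regret in every round is non-negative, and therefore
$$BR^{\rm Gittins}(D)\ge(1/a_1-\eta)\sum_{t\le M}D_t-o(1).$$
Choose $\eta$ small, then $M$ large (or $M=N$), then $q$ large and $\zeta$ small. The rewards take finitely many values, and an increasing affine map into $[0,1]$ changes neither the strategy nor the ratio. ∎

## Appendix C. Proof of Lemma 10

All expectations are under $\hat Q$. Condition throughout on the internal randomness of both strategies, and on the parameters, rewards and clocks of the arms other than $i$ and $j$.

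Let $g_k$ be the index of arm $i$ after $k$ pulls, $\underline g_k=\min_{l\le k}g_l$ and $K=\underline g_{C_i-1}$. This is the prevailing charge of Weber (1992) at the moment the clock rings. It is integrable, because $\mathbb E|g_k|\le\mathbb E|\mu_i|/(1-\beta)$ and $\mathbb EC_i<\infty$.

In a run of the Gittins strategy, call the smallest index played so far, including the current round, the *level*. I use two facts.

- **(a)** Every arm not being played has index at most the level. Moreover, whenever the strategy switches arms, the index of the new arm equals the level. Both follow by induction, since geometric indices do not change while an arm is idle.
- **(b)** If arm $i$ is selected, then the final level is $K$. It is at most $K$ by definition. It is at least $K$ because it equalled an index of arm $i$ when the last stretch of pulls of that arm began.

I show that $\mu_j-K$ has non-positive mean, and $\mu_i-K$ has non-negative mean, on the event $\{A=i,A'=j\}$.

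*Arm $j$.* Condition also on the parameter, rewards and clock of arm $i$. Run both strategies with the clock of arm $j$ removed. Let $\sigma$ and $\tau$ be the total numbers of pulls of arm $j$ by the Gittins strategy and by $\pi$. These are stopping times, possibly infinite, for the rewards of arm $j$.

Let $G$ be the event that this Gittins run selects $i$, which is determined at time $\sigma$. Then
$$\{A=i,A'=j\}=G\cap\{\sigma<C_j\le\tau\}.$$
On $G$, the index of arm $j$ after $\sigma$ pulls is at most $K$ by (a) and (b). So its function $V$ at that time satisfies $V(K)\le0$. Condition on its first $\sigma$ rewards and on $C_j>\sigma$. Since the clock is memoryless,
$$\mathbb E[(\mu_j-K)\mathbb 1\{A=i,A'=j\}]\le0.\tag{9}$$

*Arm $i$.* Condition instead on the parameter, rewards and clock of arm $j$, and remove the clock of arm $i$. Now let $\sigma$ count the pulls of arm $i$ by $\pi$, and let $\tau$ count those by the Gittins strategy. Let $G$ be the event that this run of $\pi$ selects $j$, which is determined at time $\sigma$. Then
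$$\{A=i,A'=j\}=G\cap\{\sigma<C_i\le\tau\}.$$

Put $u_0=\sigma$ and $u_{l+1}=\inf\{k>u_l:g_k\le\underline g_{u_l}\}$. If $\sigma<\tau<\infty$, then (a) gives $g_\tau\le\underline g_{\tau-1}$, so $\tau$ is one of the $u_l$. The event above is therefore the disjoint union of the events
$$G\cap\{u_l<\tau\}\cap\{u_l<C_i\le u_{l+1}\},\qquad l\ge0.$$

On the $l$th of these, $K$ equals $x=\underline g_{u_l}$. Both $x$ and $G\cap\{u_l<\tau\}$ are determined at time $u_l$. From that time, stopping at $u_{l+1}$ attains $V(x)$, which is non-negative because $g_{u_l}\ge x$. Summing over $l$,
$$\mathbb E[(\mu_i-K)\mathbb 1\{A=i,A'=j\}]\ge0.\tag{10}$$

Average (9) and (10) over everything except the parameters of the other arms, and subtract. ∎

## Appendix D. Proof of the Lower Bound in Theorem 12

Take $d$ noiseless arms and let $M=d^2$ and $n_j=M^{2j}$. Put $\Delta_j=M^{-2j-1}$ for $j<d$ and $\Delta_d=0$. Arm $j$ is *bad* with probability $\eta$, in which case $\mu_j=-j/\eta$. Otherwise $\mu_j=-\Delta_j$. Then $-2\eta\le\mathbb E\mu^*\le0$.

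Playing arm $j$, and moving to another arm if it is bad, shows that $BR^*(n_j)\le j+1$ for small $\eta$. Suppose $\pi$ achieves the factor $c$ for all $n\le n_d$.

Given its internal randomness, $\pi$ follows a fixed sequence of arms $i_1,i_2,\dots$ for as long as it sees no bad arm. All means are non-positive. Restricting to the events on which at most one arm is bad gives
$$BR^\pi(n)\ge(1-\eta)^d\,\mathbb E\Big[\sum_{j\in\{i_1,\dots,i_n\}}j+\sum_{t\le n}\Delta_{i_t}\Big]-2\eta n.\tag{11}$$

Let $b_1<\dots<b_l=d$ be the successive record values of $i_1,\dots,i_{n_d}$, with $d$ appended if necessary, and put $b_0=1$. For $u\in(1,d]$ define
$$Z(u)=\sum_kb_k\mathbb 1\{b_{k-1}<u\}\le d^2.$$
For $j=\lceil u\rceil$ and $n=n_j$, the bracket in (11) is at least $Z(u)$. Indeed, if some arm numbered $j$ or higher has been played, then the first sum includes every term of $Z(u)$. If not, the second sum is at least $n_j\Delta_{j-1}=d^2$.

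Hence $\mathbb EZ(u)\le c'(u+2)$, where $c'\to c$ as $\eta\to0$. On the other hand, $y\ge e\log y$ gives
$$\int_1^d\frac{Z(u)}{u^2}\,du=\sum_k\frac{b_k}{b_{k-1}}-\frac{Z(d)}d\ge e\log d-\frac{Z(d)}d.$$
Taking expectations yields $c'(\log d+4)\ge e\log d$. If $c<e$, this fails for large $d$ and small $\eta$. ∎

## Appendix E. Further Related Work

- Whittle (1980) proved Gittins' theorem by verifying a product formula, and Appendix A follows his argument. Brown and Smith (2013) used the same formula as a bound for discounted problems that have no index solution.
- Berry and Fristedt (1985) studied the index (2) for regular discount sequences and showed that geometric discounting is essentially necessary for its optimality. Theorem 4 makes this quantitative for log-concave sequences.
- The blocks in Lemma 7 and Appendix C come from the fair-charge argument of Weber (1992).
- The clock game is a selection problem of the kind solved by Dumitriu et al. (2003). The variables $\kappa_i$ correspond to the capped values of Kleinberg et al. (2016).
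- Niño-Mora (2011) gave algorithms for computing the finite-horizon index. Kaufmann (2018) and Russo (2021) related Gittins indices to upper confidence bounds.
- Goel et al. (2009) used the discount factor $1-1/n$, and phases of increasing length, to approximate the optimal reward. Farias and Gutin (2022) used increasing discount factors to obtain polylogarithmic Bayesian regret.
- Scully and Terenin (2025) list regret guarantees for the Gittins strategy among the open problems of the area.
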